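# Exact Rounding at Zero Update Cost for Neg-Entropy Mirror Descent Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a fractional caching policy can be run *exactly* on a cache that stores whole files, without ever fetching a file that was not requested. For no-regret policies based on Online Mirror Descent (OMD), known exact rounding schemes guarantee $O(\sqrt T)$ such fetches over $T$ timeslots. We show that the answer depends on the mirror map. For the neg-entropy map, we give an online rounding scheme with exact marginals, exact capacity and *zero* update cost, for every cache size, batch size and learning rate. On rational inputs it runs in expected polynomial time. For gradient descent and every other $q$-norm map, any online rounding scheme pays $\Omega(\sqrt T)$. For gradient descent with cache size $k$ and a catalog of at least $4k$ files, the optimal cost over long horizons is $\Theta(\sqrt{kT})$. Finally, a cost-free scheme must use the history: if the law of the cache depends only on the current fractional state, the cost is $\Omega(\sqrt T)$ even for the neg-entropy map.

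## 1 Introduction

The cheapest way to fill a cache is on demand. A missing file must be retrieved when it is requested, so keeping a copy creates no extra traffic. Fetching a file that nobody has asked for (*prefetching*) does create traffic, and classical policies such as LRU never do it.

No-regret caching policies [1, 2] compete with the best static allocation under adversarial requests, and they are most naturally defined for caches that store fractions of files. Si Salem, Neglia and Ioannidis [1] studied the policies given by OMD with a $q$-norm mirror map, which include online gradient descent (OGD), and with the neg-entropy map ($\mathrm{OMD_{NE}}$). They showed that OGD and $\mathrm{OMD_{NE}}$ never increase the fraction of an unrequested file, so their *update cost* is zero. To store whole files, they round each fractional state to a random integral state with the same expectation. The rounded cache does prefetch, and they bound its expected update cost by $O(\sqrt T)$.

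In this paper, we ask whether this cost comes from the rounding scheme or from integrality itself. We make three contributions.

First, we show that $\mathrm{OMD_{NE}}$ can be rounded online at no update cost (Theorem 1). On a miss, our scheme admits the requested file with a suitable probability and evicts a random file, giving a discount to one cached file that we call the *stand-in*. It rests on an exact identity: the iterates of $\mathrm{OMD_{NE}}$ are the marginals of a weighted matching model on a time-expanded graph. The identity also gives an expected polynomial-time implementation (Theorem 2).

Second, we show that the neg-entropy is the only mirror map considered in [1] with this property. Every $q$-norm map, and every positive shift of the neg-entropy, forces an update cost of $\Omega(\eta T)$, where $\eta$ is the learning rate (Theorem 3). For OGD we determine the optimal cost up to an absolute constant (Theorem 4).

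Third, we show that zero cost is out of reach for *state-based* schemes (Theorem 5). This class contains all three schemes of [1] and all correlated samplers.

| Policy | State-based rounding | Online rounding | Offline rounding |
|---|---|---|---|
| $\mathrm{OMD_{NE}}$ | $\Theta(\sqrt T)$ | $0$ | $0$ |
| OGD | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ | $0$ |

*Table 1: Optimal worst-case update cost for single requests, unit costs, $\eta=\Theta(1/\sqrt T)$, and fixed catalog size $N$ and cache size $2\le k\le N-2$. The $O(\sqrt T)$ upper bounds are from [1].*

Sec. 2 reviews earlier work and Sec. 3 sets up the model. The rounding scheme is in Sec. 4 and the lower bounds are in Sec. 5. Proofs are in the appendices.

## 2 Related work

The schemes of [1] either apply Madow's systematic sampling with a shared or fresh offset, or couple fixed decompositions of consecutive states by optimal transport. In competitive paging, Blum, Burch and Kalai [3] round any fractional trajectory online with at most twice its number of insertions. Correlated sampling controls insertions through a shared random seed. Naor et al. [4] obtained an overhead factor $O(\log k)$, and Cesari and Colomboni [6], building on Anari, Haqi and Ma [5], made it constant. These results apply to arbitrary trajectories and bound the update cost by a multiple of the fractional movement, which is again of order $\sqrt T$ for OMD. We use the structure of the policy to remove the cost entirely. Buchbinder, Naor and Wajc [7] identified losslessly roundable algorithms for online matching in a similar spirit.

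Prefetching is easy to avoid if exactness is given up. One can enforce the capacity only in expectation, as Carra and Neglia [8] do. One can postpone each fetch until the file is requested, which changes the marginals and adds misses. One can also change the policy: follow-the-perturbed-leader with a fixed perturbation (see [8]) never prefetches. Sublinear regret without prefetching is therefore not new. Our scheme reproduces the hit probability of every file in every slot under a hard capacity constraint, so every guarantee on the expected service cost of $\mathrm{OMD_{NE}}$ carries over with no loss.

Two special cases of Theorem 1 are classical. For $k=1$, it is Keyfitz's method [9], known in online learning as the shrinking dartboard [10]. When every request is for a new item, our update becomes Chao's reservoir sampling [11] (see also [12]). The difficulty for $k\ge2$ is that a repeated request may find its file already cached, and this event is correlated with the rest of the cache.

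The existence of a stand-in is an instance of the stochastic covering property of strongly Rayleigh measures [13, 14]. We construct it by switching two matchings along an alternating path, a classical device (see, e.g., [15]). To sample matchings we use the perfect sampler of Göbel et al. [16], which builds on Jerrum, Sinclair and Vigoda [17].

## 3 System description

**Cache and Requests.** We use the model of [1]. The catalog is $[N]=\{1,\dots,N\}$ and the capacity is an integer $1\le k<N$. Fractional states lie in $\mathcal X=\{x\in[0,1]^N:\sum_jx_j=k\}$. Integral states are $k$-subsets $S\subseteq[N]$, identified with their indicator vectors. We write $S-j+i$ for $(S\setminus\{j\})\cup\{i\}$, and $x(C)$ for $\sum_{j\in C}x_j$.

In slot $t\in[T]$, a batch $r_t\in\{0,\dots,h\}^N$ of $R$ requests arrives. Its support is denoted $A_t$. The adversary is oblivious: it knows the algorithm but not its random choices.

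**Costs.** Given $w,w'\in\mathbb R_+^N$, the service cost and the update cost are

$$f_{r_t}(x_t)=\sum_jw_jr_{t,j}(1-x_{t,j}),\qquad \mathrm{UC}_{r_t}(x_t,x_{t+1})=\sum_{j\notin A_t}w'_j\,(x_{t+1,j}-x_{t,j})_+ .$$

The *regret* is the worst-case excess of the expected total service cost over that of the best static state. The *extended regret* also counts the update costs.

**Online Mirror Descent.** Given a mirror map $\Phi$ with Bregman divergence $D_\Phi$, OMD starts from $x_1=\frac kN\mathbf 1$ and sets

$$x_{t+1}=\arg\min_{x\in\mathcal X}\ \eta\langle\nabla f_{r_t},x\rangle+D_\Phi(x,x_t).$$

The $q$-norm maps are $\Phi(x)=\frac12\|x\|_q^2$ for $q\in(1,2]$, and $q=2$ gives OGD. The neg-entropy map is $\Phi(x)=\sum_jx_j\log x_j$.

**Rounding Schemes.** An *online rounding scheme* $\Xi$ for a deterministic fractional policy produces random $k$-sets $S_1,\dots,S_{T+1}$. Each $S_t$ is a function of $r_1,\dots,r_{t-1}$ and a random seed, and for every request sequence

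$$\mathbb P(j\in S_t)=x_{t,j}\qquad\text{for all }t,j.$$

The worst-case update cost of the scheme is

$$U_T(\Xi)=\sup_{r_1,\dots,r_T}\ \mathbb E\sum_{t=1}^T\mathrm{UC}_{r_t}(S_t,S_{t+1}).$$

The scheme is *free* if $S_{t+1}\subseteq S_t\cup A_t$ almost surely for all $t$. It is *state-based* if the law of $S_t$ is a function of $x_t$ alone; the coupling between slots may be arbitrary.

If the requests are known in advance, integrality costs nothing. This is a routine consequence of flow integrality (Appendix A.1).

**Proposition 1.** *Let $x_1,\dots,x_{T+1}\in\mathcal X$ satisfy $x_{t+1,j}\le x_{t,j}$ whenever $j\notin A_t$. Then there are random $k$-sets $S_t$ with marginals $x_t$ such that $S_{t+1}\subseteq S_t\cup A_t$ for all $t$.*

The problem is therefore an online one. The scheme must keep correlations between files that suit every possible future request.

## 4 Free Rounding under the Neg-Entropy Mirror Map

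### 4.1 Multiplicative Policies

For $y\in\mathbb R_{>0}^N$, let $\Pi(y)_j=\min\{1,cy_j\}$, where $c>0$ is the unique number for which $\Pi(y)\in\mathcal X$. This is the neg-entropy Bregman projection [1, Theorem 7].

**Definition 1.** A deterministic online policy is *multiplicative* if $x_1=\frac kN\mathbf 1$ and, in every slot $t$, it provides positive vectors $y\le y'$ that agree outside $A_t$ and satisfy $x_t=\Pi(y)$ and $x_{t+1}=\Pi(y')$.

$\mathrm{OMD_{NE}}$ is multiplicative, with $y=x_t$ and $y'_j=x_{t,j}e^{\eta w_jr_{t,j}}$. So are its variants with time-varying or adaptive learning rates. So is its lazy version, in which $y_j=\exp(\eta w_j\sum_{s<t}r_{s,j})$.

**Theorem 1.** *For all $N,k,R,h$, every multiplicative policy has a free online rounding scheme. In a slot with $|A_t|=1$, the scheme makes $\frac12\|x_{t+1}-x_t\|_1$ insertions in expectation, which is the minimum that the marginals allow.*

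The proof is assembled from Lemmas 1–4 below in Appendix A.6. Since $f_{r_t}$ is linear, the regret bound of [1, Theorem 6 and its proof] becomes a bound on the extended regret.

**Corollary 1.** *For $\eta=\sqrt{2\log(N/k)/(\|w\|_\infty^2h^2T)}$ and any update costs $w'$, the rounded $\mathrm{OMD_{NE}}$ policy has extended regret at most $\|w\|_\infty hk\sqrt{2T\log(N/k)}$.*

### 4.2 Stand-in Rounding

We first reduce a batch to updates in which a single file gains mass.

**Definition 2.** Let $x,x'\in\mathcal X$ have positive coordinates. The update $x\to x'$ is an *elementary step* for file $i$ with factor $m\in(0,1]$ if $x_i<1$, and $x'_j=mx_j$ for every $j\ne i$ with $x_j<1$.

**Lemma 1.** *Each update of a multiplicative policy is a sequence of at most $|A_t|$ elementary steps for files in $A_t$.*

Fix an elementary step. Let $F=\{j:x_j=1\}$, and define

$$\theta_j=1-x'_j\quad(j\in F),\qquad\theta_j=1-m\quad(j\notin F).$$

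Every $k$-set $S\supseteq F$ satisfies

$$\sum_{j\in S}\theta_j=\sum_j\theta_jx_j=\sum_{j\ne i}(x_j-x'_j)+(1-m)x_i=x'_i-mx_i. \tag{1}$$

The first equality holds because $\theta$ is constant outside $F$ and $x([N]\setminus F)=k-|F|$.

On a request for $i$, a cache that does not prefetch has three possible moves. We give them the weights

$$W(S,S')=\begin{cases}m,& i\in S,\ S'=S&\text{(hit)},\\[2pt] \dfrac{1-x'_i}{1-x_i},& i\notin S,\ S'=S&\text{(bypass)},\\[8pt] \dfrac{\theta_j}{1-x_i},& i\notin S,\ S'=S-j+i,\ j\in S&\text{(admission)},\end{cases} \tag{2}$$

and set $W=0$ otherwise. The matrix $W$ is generally not stochastic. It nevertheless produces the right marginals, whatever the correlations are.

**Lemma 2.** *If $\mu$ is a probability law on $k$-sets with marginals $x$, then $\mu W$ is a probability law with marginals $x'$.*

To implement $W$, we need a transition rule that takes $\mu$ to $\mu W$. The obstacle is that $W$ removes weight from the sets containing $i$, while a real cache cannot leave such a set without prefetching. We compensate by sending less probability *into* those sets.

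**Definition 3.** Let $S\sim\mu$. A *stand-in* for $i$ is a random file $d\in S$, defined on the event $\{i\notin S\}$, such that conditionally on this event $S-d+i$ has law $\mu(\,\cdot\mid i\in S)$.

Intuitively, $d$ occupies the place that $i$ would have had.

> **Algorithm 1: Stand-in Rounding (one elementary step)**
>
> 1. If $i\in S$, keep $S$ and stop.
> 2. Draw a stand-in $d$ for $i$, conditionally on $S$.
> 3. Keep $S$ with probability $\frac{1-x_i'}{1-x_i}$. For each $j\in S$, move to $S-j+i$ with probability
> $$p_j=\frac{\theta_j-(1-m)\,x_i\,\mathbb 1\{j=d\}}{1-x_i}.$$

**Lemma 3.** *Let $S\sim\mu$, where $\mu$ has marginals $x$ and admits a stand-in for $i$. Then the probabilities in Algorithm 1 are nonnegative and sum to one, and its output has law $\mu W$.*

When $F$ is empty, the victim is drawn with weight $1-x_i$ for the stand-in and weight $1$ for every other cached file.

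**Example.** Let $N=4$, $k=2$, $w=\mathbf 1$ and $e^\eta=3$. After a request for file 1, $\mathrm{OMD_{NE}}$ is at $(1,\frac13,\frac13,\frac13)$. A request for file 2 then leads to $(\frac34,\frac34,\frac14,\frac14)$. If the cache is $\{1,3\}$, the stand-in is file 3. Algorithm 1 evicts file 1 with probability $\frac38$ and file 3 with probability $\frac14$. Choosing the victim uniformly would leave file 1 with marginal $\frac{19}{24}$ instead of $\frac34$.

### 4.3 Sampling the Stand-in

An arbitrary law need not admit a stand-in, but the laws generated by (2) do. Let $\mu_0$ be uniform on $k$-sets. Let $\mu_n=\mu_0W_1\cdots W_n$, where $W_s$ is the matrix of the $s$-th elementary step.

We encode $\mu_n$ in a weighted bipartite graph $G_n$. The left vertices are $\sigma_1,\dots,\sigma_k$ and $u_{s,j}$, and the right vertices are $v_{s,j}$, for $0\le s\le n$ and $j\in[N]$. All edges $\sigma_av_{0,j}$ and $u_{0,j}v_{0,j}$ are present with weight 1. Step $s\ge1$, with data $(x,x',i,m,\theta)$, contributes the following edges, omitting those of weight zero.

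| Edge | Meaning | Weight if $j\ne i$ | Weight if $j=i$ |
|---|---|---|---|
| $u_{s,j}v_{s,j}$ | $j$ is absent after the step | $1$ | $(1-x_i')/(1-x_i)$ |
| $u_{s-1,j}v_{s,j}$ | $j$ stays in the cache | $1$ | $m$ |
| $u_{s-1,j}v_{s,i}$, $j\neq i$ | $j$ is replaced by $i$ | $\theta_j/(1-x_i)$ | – |

The vertices $u_{n,j}$ are the *terminals*. A *history* is a matching that covers every non-terminal vertex. By counting, a history $M$ leaves exactly $k$ terminals uncovered, and we let $S(M)$ be the corresponding set of files. Let $\nu_n$ be the law on histories proportional to the product of the edge weights.

**Lemma 4.** *Under $\nu_n$, the set $S(M)$ has law $\mu_n$. Moreover, let $0<\mu_n(i\in S)<1$. Given $S\sim\mu_n$ with $i\notin S$, draw independently*

$$M\sim\nu_n(\,\cdot\mid S(M)=S),\qquad M'\sim\nu_n(\,\cdot\mid i\in S(M')).$$

*Then the component of $u_{n,i}$ in $M\triangle M'$ is a path ending at another terminal $u_{n,d}$, and $d$ is a stand-in for $i$.*

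Both draws reduce to sampling perfect matchings of a bipartite graph. Appendix A.7 deduces the following.

**Theorem 2.** *For $\mathrm{OMD_{NE}}$ with rational multipliers $e^{\eta w_j}$, the scheme of Theorem 1 can be implemented exactly. Its expected running time in slot $t$ is polynomial in $N$, $t$, $h$ and the bit length of the multipliers.*

The cached files are also negatively dependent. A law $\mu$ is *strongly Rayleigh* if $\sum_S\mu(S)\prod_{j\in S}\zeta_j\ne0$ whenever every $\zeta_j$ has positive imaginary part. Such laws are negatively associated [13].

**Proposition 2.** *Under the scheme of Theorem 1, the law of each $S_t$ is strongly Rayleigh.*

In particular, the variance of the service cost in a slot is at most what it would be if files were cached independently. See Appendix A.8 for the proof.

## 5 Lower Bounds on the Update Cost

In this section $R=h=1$, $w=w'=\mathbf 1$ and $2\le k\le N-2$. The restriction on $k$ is necessary. For $k\in\{1,N-1\}$ the marginals determine the law, and the maximal coupling is free for both OGD and $\mathrm{OMD_{NE}}$.

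### 5.1 Other Mirror Maps

Consider OGD with $k=2$ and $\eta=0.2$ at the state $(0.65,0.65,0.65,0.05)$. A request for any of the first three files sends $x_4$ to zero. With positive probability, file 4 shares the cache with one of them, say $i$. If $i$ is requested, that cache must drop file 4 and can only replace it with an unrequested file. This obstruction is general.

**Theorem 3.** *Let $\Phi$ be a $q$-norm map with $q\in(1,2]$, or let $\Phi(x)=\sum_j\phi(x_j)$ with $\phi$ strongly convex and continuously differentiable on the closed interval $[0,1]$. There is $c=c(N,k,\Phi)>0$ such that, if $\eta\le c$ and $\eta T\ge1/c$, every online rounding scheme for OMD satisfies $U_T(\Xi)\ge c\,\eta T$.*

The second family contains $\phi(x)=(x+\varepsilon)\log(x+\varepsilon)$ for every $\varepsilon>0$. Thus Theorem 1 fails after an arbitrarily small shift of the neg-entropy. The proof (Appendix B.1) uses the regret bound of OMD to steer the policy back to a bad state every $O(1/\eta)$ slots.

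For OGD, the constant can be made independent of $N$ and $k$ (Appendix B.2).

**Theorem 4.** *Let $k\ge2$, $N\ge4k$, $\eta\le1/(20k)$ and $\eta T\ge4k$. Then, over online rounding schemes for OGD,*

$$\frac{\eta T}{1024}\le\inf_\Xi U_T(\Xi)\le2\eta T.$$

*In particular, for the learning rate $\eta=\sqrt{k(1-k/N)/T}$ of [1] and $T\ge400k^3$, the optimal update cost is $\Theta(\sqrt{kT})$.*

This is the same order as the regret bound of OGD.

### 5.2 State-Based Schemes

The law $\mu_n$ of Sec. 4 depends on the path by which the current state was reached. Some dependence of this kind is unavoidable.

**Theorem 5.** *There is $c=c(N,k)>0$ such that, if $\eta\le c$ and $\eta T\ge1/c$, every state-based rounding scheme for $\mathrm{OMD_{NE}}$ satisfies $U_T(\Xi)\ge c\,\eta T$.*

The proof (Appendix B.3) uses only the laws of the individual sets $S_t$. Hence no correlated sampler matches Theorem 1, and neither does optimal transport between fixed decompositions.

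## 6 Conclusions

OGD and $\mathrm{OMD_{NE}}$ both have zero update cost on fractional caches, but only $\mathrm{OMD_{NE}}$ keeps this property under exact online rounding. This gives a criterion for choosing a mirror map that is separate from regret and from the cost of the projection.

The running time in Theorem 2 is a polynomial of high degree that grows with $t$, so the scheme is not practical as it stands. A fast sampler for the stand-in is the main open problem. We also leave open whether other separable maps whose gradient diverges at zero admit free rounding, and whether the $\delta$-interior variant of $\mathrm{OMD_{NE}}$ in [1] does.

## Appendix A: Free Rounding

### A.1 Proof of Proposition 1

Take nodes $(t,j)$ of capacity one, with arcs from $(t,j)$ to $(t+1,j)$ and to $(t+1,i)$ for each $i\in A_t$. Join a source to the first layer and the last layer to a sink. Only requested coordinates increase, so there is a flow of value $k$ with throughput $x_{t,j}$ at each node $(t,j)$.

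The polytope of flows of value $k$ is integral, so this flow is a convex combination of integral flows. Each integral flow uses a $k$-set $S_t$ in layer $t$, and these sets satisfy $S_{t+1}\subseteq S_t\cup A_t$. ∎

### A.2 Proof of Lemma 1

Raise the coordinates of $y$ to those of $y'$ one at a time. It suffices to treat $y\le y'$ differing only at one file $i$. Write $x_j=\min\{1,cy_j\}$ and $x'_j=\min\{1,c'y'_j\}$.

The function $c\mapsto\sum_j\min\{1,cy_j\}$ is strictly increasing until it reaches $N>k$, so $c'\le c$. If $x_i=1$, then $c$ also normalizes $y'$, so $x'=x$ and no step is needed. Otherwise put $m=c'/c$. For $j\ne i$ with $x_j<1$, we have $x_j'=c'y_j=mx_j$. ∎

### A.3 Proof of Lemma 2

Every set $S$ in the support of $\mu$ contains $F$. By (1), its row sum in $W$ is $m$ if $i\in S$, and

$$\frac{(1-x_i')+(x_i'-mx_i)}{1-x_i}=\frac{1-mx_i}{1-x_i}$$

if $i\notin S$. The total mass of $\mu W$ is therefore $mx_i+(1-mx_i)=1$. There are three kinds of marginal to check.

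- **File $i$.** It is absent only after a bypass. Bypasses have total mass $1-x_i'$.
- **A file $j\in F$.** It is absent only if it is evicted. It belongs to every set in the support, so these evictions have total mass $(1-x_i)\cdot\theta_j/(1-x_i)=1-x_j'$.
- **A file $j\notin F\cup\{i\}$.** Fix $S\ni j$ in the support. If $i\in S$, the successors of $S$ that contain $j$ have total weight $m$. If $i\notin S$, they have total weight
$$\frac{1-mx_i}{1-x_i}-\frac{1-m}{1-x_i}=m.$$
No move inserts $j$, so its new marginal is $mx_j=x_j'$. ∎

### A.4 Proof of Lemma 3

The set $S-d+i$ has law $\mu(\cdot\mid i\in S)$, so it contains $F$ almost surely. Hence $d\notin F$ and $p_d=1-m\ge0$. The other $p_j$ are clearly nonnegative. By (1), $\sum_{j\in S}p_j=(x_i'-x_i)/(1-x_i)$, so the probabilities sum to one.

A set $S'\not\ni i$ is output with probability $\mu(S')(1-x_i')/(1-x_i)=(\mu W)(S')$. A set $S'\ni i$ is output with probability

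$$\mu(S')+\sum_{j\notin S'}\mu(S'-i+j)\frac{\theta_j}{1-x_i}-\frac{(1-m)x_i}{1-x_i}\,\mathbb P(i\notin S,\ S-d+i=S').$$

By Definition 3, the last probability is $(1-x_i)\mu(S')/x_i$. The first and last terms thus combine to $m\mu(S')$, and the total is $(\mu W)(S')$. ∎

### A.5 Proof of Lemma 4

**The law of $S(M)$.** For a history $M$, let $Z_s=\{j:u_{s,j}v_{s,j}\notin M\}$, so that $Z_n=S(M)$. The vertices $\sigma_a$ are matched to $\{v_{0,j}:j\in Z_0\}$ in one of $k!$ ways.

For $s\ge1$, the vertices $\{u_{s-1,j}:j\in Z_{s-1}\}$ are matched bijectively to $\{v_{s,j}:j\in Z_s\}$. Each file $j$ is sent either to itself or to the file $i$ of step $s$. If $i\in Z_{s-1}$, the bijection must be the identity, which is a hit. Otherwise it is the identity, which is a bypass, or it replaces one file by $i$, which is an admission. In each case the edges of step $s$ have weight product $W_s(Z_{s-1},Z_s)$.

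Conversely, each sequence $Z_0,\dots,Z_n$ with $\prod_sW_s(Z_{s-1},Z_s)>0$ arises from exactly $k!$ histories. The histories with $S(M)=S$ therefore have total weight $k!\binom Nk\mu_n(S)$. By Lemma 2, $\mu_n$ is a probability law, and the first claim follows.

**The stand-in.** Now let $i$ be the file in the statement. Let $\Omega^-$ and $\Omega^+$ be the sets of histories with $i\notin S(M)$ and $i\in S(M)$, respectively. Conditionally on $i\notin S$, the pair $(M,M')$ has law $\nu_n(\cdot\mid\Omega^-)\otimes\nu_n(\cdot\mid\Omega^+)$.

The vertex $u_{n,i}$ is covered by $M$ and not by $M'$. Its component in $M\triangle M'$ is thus an alternating path $P$ that starts with an edge of $M$. The other endpoint is covered by only one of the two histories, so it is a terminal $u_{n,d}$. Both endpoints are left vertices, so $P$ has even length and ends with an edge of $M'$. Hence $d\in S(M)$, and $M\triangle P$ is a history with

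$$S(M\triangle P)=S(M)-d+i.$$

The map $(M,M')\mapsto(M'\triangle P,\ M\triangle P)$ sends $\Omega^-\times\Omega^+$ to itself. It leaves $M\triangle M'$ unchanged, so it is an involution. It also preserves the product of the two weights, and therefore the law of the pair. Thus $M\triangle P$ has the same law as $M'$, and $S-d+i$ has law $\mu_n(\cdot\mid i\in S)$. ∎

### A.6 Proof of Theorem 1

Draw $S_1\sim\mu_0$. Split each update into elementary steps by Lemma 1. Apply Algorithm 1 to each step, using the stand-in of Lemma 4, and let $S_{t+1}$ be the set obtained after the last step of slot $t$.

By induction and Lemmas 2–4, the set obtained after $n$ steps has law $\mu_n$ and the required marginals. The construction uses only past requests and inserts only files in $A_t$.

If $A_t=\{i\}$, an insertion occurs with probability $x_{t+1,i}-x_{t,i}=\frac12\|x_{t+1}-x_t\|_1$. Any scheme must insert $i$ with at least this probability. ∎

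### A.7 Proof of Theorem 2

We use [16, Theorem 2]: *an exactly uniform perfect matching of a bipartite graph that has one can be sampled in expected time polynomial in the number of vertices.*

**Size of the data.** If $y$ is proportional to a positive integer vector $a$, then $\Pi(y)$ has a common denominator of at most $\|a\|_1$, namely the sum of $a_j$ over the coordinates with $\Pi(y)_j<1$.

Suppose that $x_t$ has common denominator $Q$, and that $(e^{\eta w_jr_{t,j}})_j$ is proportional to a positive integer vector $b$. Then $x_{t+1}$ and each intermediate state of Lemma 1 have a common denominator of at most $kQ\|b\|_\infty$. Bit lengths thus grow linearly in $t$. Since $n\le Nt$, the weighted graph $G_n$ has a description of polynomial size.

**Conditioning.** To impose $S(M)=S$, delete the terminals of the files in $S$. The desired histories are then exactly the perfect matchings. To impose $i\in S(M')$, delete $u_{n,i}$ and add $k-1$ right vertices joined to all other terminals by edges of weight 1. Each desired history then extends to exactly $(k-1)!$ perfect matchings.

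**Removing the weights.** Multiply all weights by a common denominator, which does not change the law on perfect matchings. Replace each edge $uv$ of integer weight $\omega$ by the following standard gadget.

Take an acyclic digraph with $O(1+\log\omega)$ nodes and exactly $\omega$ paths from its source $u$ to its sink $v$, built from the binary expansion of $\omega$. Split each inner node $a$ into a right vertex $a^-$ and a left vertex $a^+$, joined by an edge. Turn each arc $(a,b)$ into the edge $a^+b^-$, where $u^+=u$ and $v^-=v$.

A matching of the gadget that covers all inner vertices covers both of $u,v$ or neither. There are $\omega$ matchings of the first kind and one of the second. A uniform perfect matching of the new graph therefore induces the weighted law.

The remaining choices in Algorithm 1 have rational probabilities of polynomial bit length, so they too can be sampled exactly in expected polynomial time. ∎

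### A.8 Proof of Proposition 2

Call a polynomial *stable* if it has no zero with all variables in the open upper half-plane $\mathbb H$. The generating polynomial of $\mu_0$ is proportional to an elementary symmetric polynomial, which is stable [13].

Let $g$ be the generating polynomial of $\mu_n$, and assume it is stable. For the next step, set

$$a=\frac{1-x_i'}{1-x_i},\qquad\mathcal D=m\,\partial_i+\sum_{j\ne i}\frac{\theta_j}{1-x_i}\partial_j.$$

By (2), the generating polynomial of $\mu_{n+1}$ is $(ag+\xi\,\mathcal Dg)|_{\zeta_i=0}$, with $\xi$ then renamed $\zeta_i$.

Factoring $g$ in the variable $\zeta_j$ shows that $\operatorname{Im}(\partial_jg/g)\le0$ on $\mathbb H^N$. Hence $\operatorname{Im}(\mathcal Dg/g)\le0$. For $a>0$ and $\xi\in\mathbb H$ we have $\operatorname{Im}(-a/\xi)>0$, so $ag+\xi\mathcal Dg$ is stable.

Now let $\zeta_i\to0$, and also $a\downarrow0$ if $x_i'=1$. By Hurwitz's theorem, the limit is stable or identically zero. It is nonzero because it generates a probability law. ∎

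## Appendix B: Lower Bounds

If only file $i$ is requested in slots $s,\dots,t-1$, the update cost over these slots is at least

$$|S_t\setminus(S_s\cup\{i\})|=|S_s\setminus S_t|-\mathbb 1\{i\in S_t\setminus S_s\}. \tag{3}$$

The adversaries below use only the fractional state and the *law* of the cache. For a given scheme, both are determined by the earlier requests. Each construction therefore yields a fixed request sequence.

### B.1 Proof of Theorem 3

In the separable case, subtract a linear term so that $\phi'(0)=0$, and extend $\phi$ to a strongly convex $C^1$ function on $\mathbb R$. Neither change affects OMD. In both cases the following now hold:

- $\Phi$ is $\rho$-strongly convex for the Euclidean norm, for some $\rho>0$. For $q$-norm maps one can take $\rho=q-1$.
- $\nabla\Phi$ is a homeomorphism of $\mathbb R^N$, whose inverse is the gradient of the convex conjugate $\Phi^*$.
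- $\partial_j\Phi(x)$ has the same sign as $x_j$.

Let $i_t$ be the file requested in slot $t$. The optimality condition for $x_{t+1}$ gives the standard estimates

$$\|x_{t+1}-x_t\|_2\le\frac\eta\rho,\qquad\eta\,(x^*_{i_t}-x_{t,i_t})\le D_\Phi(x^*,x_t)-D_\Phi(x^*,x_{t+1})+\frac{\eta^2}{2\rho} \tag{4}$$

for all $x^*\in\mathcal X$. Let $D<\infty$ be the maximum of $D_\Phi$ on $\mathcal X\times\mathcal X$.

**Steering.** Fix $x^*\in\mathcal X$ and $\gamma>0$, and let $\eta\le\rho\gamma/N$. While $\|x^*-x_t\|_\infty>\gamma$, request a file maximizing $x^*_i-x_{t,i}$. This maximum is at least $\gamma/N$, because the differences sum to zero. Summing (4) over $L$ such slots gives

$$\frac{L\gamma}N\le\frac D\eta+\frac{L\gamma}{2N}.$$

From any state, the policy thus comes within $\gamma$ of $x^*$ in at most $2ND/(\gamma\eta)$ slots.

**Draining file $N$.** Let $\bar x=(\frac k{N-1},\dots,\frac k{N-1},0)$. Its first $N-1$ coordinates are at distance more than $1/N$ from both 0 and 1. We have $\nabla\Phi(\bar x)=(\beta,\dots,\beta,0)$ with $\beta>0$.

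Define $H(\hat x)=\langle\mathbf 1,\nabla\Phi^*(\hat x)\rangle$, the total mass of the primal point corresponding to $\hat x$. By convexity of $\Phi^*$, the function $H$ is nondecreasing in the direction $\mathbf 1$.

For $i<N$, let $\psi(\tau)=H(\nabla\Phi(\bar x)+\tau e_i)$. This does not depend on $i$, and $\psi(0)=k$. In the separable case, $\psi$ is strictly increasing. For a $q$-norm map with conjugate exponent $p$,

$$\psi(\tau)=\frac{(\beta+\tau)^{p-1}+(N-2)\beta^{p-1}}{\big((\beta+\tau)^p+(N-2)\beta^p\big)^{(p-2)/p}},\qquad(\log\psi)'(0)=\frac1{(N-1)\beta}>0.$$

In both cases we can fix $0<\tau\le\rho/(8N)$ with $\psi(\tau)>k$. By continuity, there is $0<\delta\le\min\{\tau,1/(4N)\}$ such that

$$H(\hat x+\tau'e_i-\hat x_N\mathbf 1)>k \tag{5}$$

whenever $\hat x=\nabla\Phi(x)$, $\|x-\bar x\|_\infty\le\delta$, $|\tau'-\tau|\le\delta$ and $i<N$.

Let $\eta\le\delta$ and $L=\lceil\tau/\eta\rceil$. Start from such a state $x\in\mathcal X$ and request one file $i<N$ repeatedly. We claim that coordinate $N$ reaches zero within $L$ slots.

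Suppose it does not. By (4), each coordinate moves by at most $L\eta/\rho\le1/(4N)$ in total, so all $L$ new states lie in $(0,1)^N$. Only the capacity constraint is then active, and the final dual point is $\hat x+L\eta e_i-\Lambda\mathbf 1$ for some $\Lambda\in\mathbb R$. Its last coordinate is positive, so $\Lambda<\hat x_N$. By monotonicity of $H$ and (5), the final state has total mass greater than $k$, a contradiction.

**The cost of a phase.** Let $x^*$ have last coordinate $\delta/2$ and equal remaining coordinates, and steer to within $\gamma=\delta/4$ of it. The resulting state $x$ satisfies $\|x-\bar x\|_\infty\le\delta$ and $x_N\ge\delta/4$. The current cache $S$ satisfies

$$\sum_{i<N}\mathbb P(i\in S,\ N\in S)=(k-1)x_N.$$

Since $k\ge2$, some $i<N$ has $\mathbb P(i\in S,\ N\in S)\ge\delta/(4N)$. Request this $i$ until coordinate $N$ vanishes. File $N$ is then almost surely absent, so by (3) the cost is at least one on the event $\{i,N\}\subseteq S$.

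Each phase of steering and draining thus costs at least $\delta/(4N)$ in expectation. It lasts at most $C_0/\eta$ slots, where $C_0=2ND/\gamma+2\tau$. At least $\lfloor\eta T/C_0\rfloor$ phases fit in the horizon. ∎

### B.2 Proof of Theorem 4

For the upper bound, the rounding of [3] keeps exact marginals online and makes at most $2\sum_j(x_{t+1,j}-x_{t,j})_+$ insertions in expectation in slot $t$. For OGD this is at most $2\eta$.

For the lower bound, note that a request for $i$ with $x_i+\eta\le1$ gives

$$x'_j=\big(x_j+\eta\,\mathbb 1\{j=i\}-\lambda\big)_+ .$$

The *shift* $\lambda\in(0,\eta]$ removes a total mass equal to the injected mass $\eta$.

We use one observation twice. Suppose that the adversary always requests a smallest coordinate within a set $E$. For $j\in E$, the inequality

$$x_j\le\min_{l\in E}x_l+\eta \tag{6}$$

holds right after $j$ is requested, and every later step preserves it. Both facts follow from $\min_{l\in E}x_l'\ge(\min_{l\in E}x_l-\lambda)_+$.

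Fix disjoint sets $B,C$ of $2k$ files each. A *round* consists of a reset followed by $\lceil k/2\rceil$ phases. Each phase consists of a fill and a drain.

**Reset.** Request a smallest coordinate of $B$ for $\lceil3k/\eta\rceil$ slots. This coordinate is at most $1/2$, so the formula above applies. Let $\Lambda$ be the sum of the shifts. They remove at most $2k\Lambda$ from $B$ and at most $k$ from outside $B$. The injected mass is at least $3k$, so $\Lambda\ge1$.

Every file that is not requested during the reset therefore ends at zero. Together with (6), this gives $x(B)=k$ and $|x_j-\frac12|\le\eta$ for all $j\in B$.

We analyze the phases assuming that the coordinates in $B$ stay positive and that $x_i+\eta\le1$ at each request. We verify these two conditions afterwards.

**Fill.** Starting from $x(C)=0$, request a smallest coordinate of $C$ until $x(C)\ge1/8$. Each shift removes exactly $2k\lambda$ from $B$ and at most $2k\lambda$ from $C$, so

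$$\eta/2\le2k\lambda\le\eta. \tag{7}$$

In each slot $x(C)$ grows by $2k\lambda$. The fill thus lasts at most $1/(4\eta)+1$ slots and ends with $a:=x(C)\in[\frac18,\frac18+\eta]$. Its shifts sum to $a/(2k)$. By (6), each coordinate in $C$ is at most $a/(2k)+\eta$.

**Drain.** Choose a file $i\in B$ not used by an earlier drain of this round, and request it until $x(C)=0$. The bounds (7) still hold, so the drain ends with total shift $\Lambda'\le\frac a{2k}+\eta+\frac\eta{2k}$. Since $\eta\le1/(20k)\le1/40$, the injected mass is

$$a+2k\Lambda'\le\tfrac14+3\eta+2k\eta\le0.425.$$

The drain therefore lasts at most $0.425/\eta$ slots, and the shifts of the whole phase sum to at most $0.425/(2k)$.

The same upper bounds hold for an unfinished phase. By induction over slots, every coordinate in $B$ stays above $\frac12-\eta-0.2125>\eta$ and at most $\frac12+\eta+0.425\le1-\eta$. Coordinates in $C$ stay at most $\frac18+\eta$. This verifies both conditions.

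**The cost of a phase.** Let $S\subseteq B\cup C$ be the cache at the start of the drain. By (3), the drain costs at least $\big(|S\cap C|-\mathbb 1\{i\notin S\}\big)_+$. Average this quantity over the unused files $i\in B$.

If $|S\cap C|\ge2$, the average is at least $|S\cap C|/2$. If $|S\cap C|=1$, then $S$ contains $k-1$ files of $B$, of which at most $\lceil k/2\rceil-1\le(k-1)/2$ are used. The average is then at least $(k-1)/(4k)\ge1/8$.

In all cases the average is at least $|S\cap C|/8$. Some choice of $i$ therefore gives expected cost at least $a/8\ge1/64$.

A round thus costs at least $k/128$ in expectation. Its length is at most

$$\frac{3k}\eta+1+k\Big(\frac{0.675}\eta+1\Big)\le\frac{4k}\eta.$$

At least $\lfloor\eta T/(4k)\rfloor\ge\eta T/(8k)$ rounds fit in the horizon, which gives $\eta T/1024$. ∎

### B.3 Proof of Theorem 5

Let $y_j=e^{\eta n_j}$, where $n_j$ is the number of past requests for file $j$. The state of $\mathrm{OMD_{NE}}$ is $ky/\|y\|_1$, provided that this vector has never had a coordinate above one. It suffices for this that, at all times,

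$$y_N=\max_jy_j\qquad\text{and}\qquad(k-1)\,y_N\le\sum_{j<N}y_j. \tag{8}$$

Assume $\eta\le1/(12kN^2)$, and define

$$L=\Big\lfloor\frac1\eta\log\frac k{k-1}\Big\rfloor,\quad\kappa=e^{-\eta L},\quad K=\Big\lfloor\frac1\eta\log\frac{N-2+\kappa}{k-1}\Big\rfloor,\quad\alpha=e^{\eta K}.$$

Since $N-2\ge k$, we have $K\ge L\ge1$. We also have

$$(k-1)\alpha\le N-2+\kappa\le e^\eta(k-1)\alpha,\qquad1-\kappa\ge1-e^{-1/(2k)}\ge\frac1{3k}. \tag{9}$$

**The base state.** Request file $N$ for $K$ slots. Condition (8) holds throughout, and we reach the state $x^\circ$ proportional to $(1,\dots,1,\alpha)$. By (9), and since $\alpha\le N-1$,

$$1-x_N^\circ=\frac{N-1-(k-1)\alpha}{N-1+\alpha}\ge\frac{1-\kappa}{2N}\ge\frac1{6kN}.$$

Let $\mu^\circ$ be the law that the scheme assigns to $x^\circ$. A set that omits file $N$ omits at least one other file, because $k\le N-2$. We can therefore fix $i<N$ with

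$$\mu^\circ(i\notin S,\ N\notin S)\ge\frac1{6kN^2}.$$

**The cycle.** Repeat the following three parts:

1. Request each file other than $i$ and $N$ for $L$ slots.
2. Request file $N$ for $L$ slots.
3. Request file $i$ for $L$ slots.

Normalize $y$ to $(1,\dots,1,\alpha)$ at the start of a cycle. File $N$ keeps the largest weight because $K\ge L$. In part 1, $y_N=\alpha$ and the other weights sum to at least $N-1$. In parts 2 and 3, $y_N\le\alpha/\kappa$ and the other weights sum to at least $(N-2+\kappa)/\kappa$. By (9), condition (8) holds throughout. Every file is requested $L$ times, so the cycle ends at $x^\circ$.

At the start of part 3, file $N$ is cached with probability

$$\frac{k\alpha}{\alpha+N-2+\kappa}\ge e^{-\eta}\ge1-\eta.$$

At the end of part 3 the cache has law $\mu^\circ$, because the scheme is state-based. So, with probability at least $\frac1{6kN^2}-\eta\ge\frac1{12kN^2}$, file $N$ is present at the start of part 3 while both $N$ and $i$ are absent at its end. By (3), the update cost is at least one on this event.

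The initial segment lasts at most $(\log N)/\eta$ slots, and each cycle lasts $NL\le N/\eta$ slots. Hence

$$U_T(\Xi)\ge\frac1{12kN^2}\Big\lfloor\frac{\eta T-\log N}N\Big\rfloor,$$

which proves the theorem. ∎
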